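# The Exact Growth Rate of Error in Gradual Mahalanobis Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean hard thresholding gives the same output whether coordinates are removed together or one at a time. For Mahalanobis hard thresholding (MHT) with a metric $A\succ0$, these are different operators. The one-shot operator is nearly non-expansive toward sparse vectors but is NP-hard to evaluate. The gradual operator $\mathcal G_{A,k}$ runs in polynomial time. We prove that over all dimensions and all metrics of condition number at most $\kappa$, its worst expansion ratio toward a $\bar k$-sparse vector $\bar w$ is

$$
\sup\frac{\|\mathcal G_{A,k}(w)-\bar w\|_A}{\|w-\bar w\|_A}=\lambda(\kappa)^{\,\bar k+\mathcal O_\kappa(1+\bar k/\sqrt k)},\qquad 
\lambda(\kappa)=\left(\frac{\sum_{n\in\mathbb Z}\kappa^{-n^2}}{\sum_{n\in\mathbb Z}\kappa^{-(n+1/2)^2}}\right)^2,
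$$

for every $k\ge\bar k$. The ratio is therefore bounded independently of the dimension. It is also exponential in $\bar k$ for every $\kappa>1$, however large $k$ is. The same number $\lambda(\kappa)$ is the exact growth factor per round of iterative magnitude pruning. For nearly Euclidean metrics we find the limiting ratio itself: if $\bar k\to\infty$, $\bar k/k\to0$ and $\log\kappa\cdot\log\bar k\to\tau$, it tends to $\sec(\tau/2\pi)$ when $\tau<\pi^2$ and to infinity otherwise.

**Keywords:** hard thresholding, Mahalanobis distance, backward elimination, Cholesky factor, numerical range.

## 1. Introduction

Yuan and Li (2020) studied the MHT operator $\mathcal H_{A,k}(w)=\arg\min_{\|\theta\|_0\le k}\|\theta-w\|_A$, where $\|x\|_A^2=x^\top Ax$. They proved that every $\bar k$-sparse $\bar w$ with $\bar k<k$ satisfies

$$
\|\mathcal H_{A,k}(w)-\bar w\|_A^2\le\Big(1+3\kappa(A,2k)\sqrt{3\bar k/(k-\bar k)}\Big)\|w-\bar w\|_A^2, \tag{1}
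$$

where $\kappa(A,2k)$ is the restricted condition number.

MHT is hard to evaluate in general, but it is easy when only one coordinate has to be removed. This suggests lowering the sparsity from $p$ to $k$ in unit steps. For $S\subseteq[p]$, let $\mathcal P_Sw$ be the $A$-orthogonal projection of $w$ onto the vectors supported on $S$. Starting from $S=[p]$, repeatedly delete an index $i\in S$ that minimizes $\|\mathcal P_{S\setminus\{i\}}w-\mathcal P_Sw\|_A$, until $|S|=k$. We call the final projection the *gradual MHT* of $w$ and denote it by $\mathcal G_{A,k}(w)$.

Each step is an exact MHT within the surviving coordinates. If $A$ has condition number below $2$, that restriction is automatic, and

$$
\mathcal G_{A,k}=\mathcal H_{A,k}\circ\mathcal H_{A,k+1}\circ\cdots\circ\mathcal H_{A,p-1}.
$$

Indeed, let $h$ be the smallest nonzero magnitude. Reducing the sparsity while using a new coordinate requires zeroing two old ones, at squared cost at least $2\lambda_{\min}(A)h^2>\lambda_{\max}(A)h^2$.

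For $A=I$ the composition collapses to $\mathcal H_{I,k}$. For other metrics, multiplying (1) over the steps gives only $\exp(\mathcal O(\kappa\sqrt{\bar kp}))$. We therefore ask:

*Does a dimension-free expansion bound survive when MHT is carried out gradually, and if so, what is it?*

### 1.1. Motivation

When $A$ is a sample covariance matrix and $w$ is the least squares estimate, $\mathcal G_{A,k}$ is backward stepwise regression. When $A$ is the Hessian of a quadratic loss, it is the Optimal Brain Surgeon of Hassibi and Stork (1993). Deleting the smallest entries before each refit gives iterative magnitude pruning (Frankle and Carbin, 2019) for a quadratic loss.

For all these methods, the expansion ratio measures robustness to noise without any assumption on signal strength. Bound (1) might suggest that they become harmless once $k$ is generous. Our results show when that is true and quantify the failure otherwise.

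### 1.2. Main results

Let $\mathcal E_{\mathcal G}(\kappa,\bar k,k)$ be the supremum of $\|\mathcal G_{A,k}(w)-\bar w\|_A/\|w-\bar w\|_A$ over all $p$, all $A\succ0$ of condition number at most $\kappa$, all $\bar k$-sparse $\bar w$ and all $w\ne\bar w$. Throughout, $\kappa>1$, $k\ge\bar k\ge1$, $\lambda=\lambda(\kappa)$ is the constant in the abstract, and

$$
C_\kappa=20\,(1-\kappa^{-1/2})^{-2}.
$$

Theorems 4 and 6 give, for any way of breaking ties,

$$
\tfrac13\,\lambda^{\bar k}\ \le\ \mathcal E_{\mathcal G}(\kappa,\bar k,k)\ \le\ (1+C_\kappa)\,\lambda^{\bar k}\exp\big(C_\kappa\kappa\bar k/\sqrt k\big). \tag{2}
$$

For example, if $\kappa\ge4$ and $k\to\infty$, the ratio lies between $\lambda^{\bar k}/3$ and $(81+o(1))\lambda^{\bar k}$.

The number $1/\lambda$ is the elliptic modulus with nome $1/\kappa$. It follows that $\lambda\sim\sqrt\kappa/4$ as $\kappa\to\infty$, and that $\lambda-1\sim8e^{-\pi^2/\log\kappa}$ as $\kappa\downarrow1$. In particular, no finite-order expansion in $\kappa-1$ detects the growth.

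| $\kappa$ | $2$ | $4$ | $10$ | $e^\pi$ | $100$ |
|---|---|---|---|---|---|
| $\lambda(\kappa)$ | $1.000005$ | $1.0065$ | $1.116$ | $\sqrt2$ | $2.60$ |

The rate does not depend on the score used to select coordinates, and it extends to deletion in batches. Theorem 8 locates the transition from bounded to unbounded expansion at $\log\kappa\cdot\log\bar k=\pi^2$ and gives the limit below it.

**Paper organization.** Section 2 discusses earlier work. Section 3 contains the matching bounds, Section 4 their implications, and Section 5 some open questions. Complete proofs are in the appendices.

## 2. Related Work

Dimension-free expansion bounds for Euclidean hard thresholding are due to Li et al. (2016) and Shen and Li (2018). Liu and Barber (2020) optimized a related quantity over all Euclidean thresholding operators. Yuan and Li (2020) proved (1) and an analogue for hard thresholding pursuit. Their argument needs the gradient on all discarded coordinates to be small at the output. Gradual MHT never reconsiders a coordinate and has no such property.

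The closest results on gradual deletion concern support recovery. Couvreur and Bresler (2000) showed that backward regression finds the optimal subset when the residual is sufficiently small. Ament and Gomes (2021) made this explicit and included magnitude pruning: the noise norm should be less than half the smallest singular value of the design times the smallest nonzero coefficient magnitude. Elesedy et al. (2020) studied the retention of large coefficients by magnitude pruning under random noise. These results give conditions under which relevant coordinates are not deleted. The expansion ratio is governed by what happens after one is. For forward selection by orthogonal matching pursuit, Zhang (2011) proved robustness with constants independent of the sparsity.

Our proofs borrow several tools. The numerical range of an oblique projection is an ellipse (Tso and Wu, 1999). Bounding inverses through a conformal map of the numerical range is familiar from Krylov methods (Beckermann, 2005), and we use the theorem of Crouzeix and Palencia (2017) for this step. The conformal map onto an ellipse is due to Schwarz (see Nehari, 1952), and Kanas and Sugawa (2006) proved that its odd Taylor coefficients are positive. The $\pi^{-1}\log n$ growth of triangular truncation is due to Angelos et al. (1992); see also Mathias (1993). Its role in Cholesky perturbation appears in Edelman and Mascarenhas (1995).

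## 3. Expansion Analysis of Gradual MHT

We treat all the deletion rules above together.

**Definition 1 (Greedy run)** *A run with $r$ rounds is a chain $[p]=S_0\supsetneq\dots\supsetneq S_r$ with $|S_r|=k$. Its iterates are $u^{(j)}=\mathcal P_{S_j}w$, and its output is $u^{(r)}$. For $\beta\ge1$, the run is $\beta$-greedy if in every round $j$,*

$$
|u^{(j-1)}_i|\le\beta\,|u^{(j-1)}_l|\qquad\text{for all } i\in S_{j-1}\setminus S_j,\ l\in S_j .
$$

Magnitude pruning with any schedule is $1$-greedy. Gradual MHT is $\sqrt\kappa$-greedy, because the squared cost of deleting $i$ from an iterate $u$ lies between $\lambda_{\min}(A)u_i^2$ and $\lambda_{\max}(A)u_i^2$.

### 3.1. A key lemma

If the coordinates are listed in order of deletion, a single triangular factor of $A$ describes every refit. The error is controlled by the principal submatrix of that factor on the deleted part of $\operatorname{supp}(\bar w)$. Such a submatrix can be far worse conditioned than the factor itself. The next lemma limits how much worse.

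**Lemma 2** *Let $R$ be a real lower triangular matrix with $\|R\|\|R^{-1}\|\le\sqrt\kappa$. Let $T$ be a union of at most $m$ intervals of consecutive indices, and let $x$ be supported on $T$.*

*(a) We have $\|Rx\|\le C_\kappa\lambda^m\|(Rx)_T\|$.*

*(b) If $\Theta_m:=\frac{\log\kappa}{2\pi}(\log m+5)<\frac\pi2$, then $\|Rx\|\le\|(Rx)_T\|/\cos\Theta_m$.*

**Proof** For (a), we invert $R_{T,T}$ through the resolvent of a nilpotent matrix whose numerical range lies in a fixed ellipse. For (b), we bound the angle through which $x$ turns as the metric is deformed away from the identity. See Appendix B.1. ∎

**Remark 3** *The ellipse explains the constant. If it is mapped conformally onto the unit disc with one focus sent to $0$, the other focus is sent to a point of modulus $1/\lambda$.*

### 3.2. Results on upper bounds

**Theorem 4 (Dimension-free expansion bound)** *Let $A\succ0$ have condition number at most $\kappa$, let $\bar w$ be $\bar k$-sparse, and let $u$ be the output of a $\beta$-greedy run with at most $r$ rounds. Put $m=\min\{r,\bar k\}$ and $\rho=\beta\sqrt{\kappa\bar k/k}$. Then*

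$$
\|u-\bar w\|_A\le(1+C_\kappa)\,\lambda^m\,e^{C_\kappa\rho\sqrt m}\,\|w-\bar w\|_A. \tag{3}
$$

*If $\Theta_m<\pi/2$ and $\cos\Theta_m>\rho(\kappa-1)/2$, then also*

$$
\|u-\bar w\|_A\le\frac{1+\rho}{\cos\Theta_m-\rho(\kappa-1)/2}\,\|w-\bar w\|_A. \tag{4}
$$

**Proof** The greedy condition makes each relevant coordinate small at the moment it is deleted. Lemma 2 converts this into a bound on the deleted part of $\bar w$. See Appendix B.2. ∎

**Remark 5** *For $A=I$ and $\beta=1$, letting $\kappa\downarrow1$ in (4) gives $1+\sqrt{\bar k/k}$, the known Euclidean order. Since $\rho\le\beta\sqrt\kappa$, the factor $e^{C_\kappa\rho\sqrt m}$ in (3) is subexponential in $m$ even when $k=\bar k$.*

### 3.3. Results on lower bounds

Lemma 2 allows an arbitrary order of deletion, whereas a greedy rule chooses its own. This restriction does not reduce the growth rate.

**Theorem 6 (Matching lower bound)** *Let $\kappa>1$, $\beta\ge1$ and $k\ge s\ge1$. There are a dimension $p\le k\,C(\kappa,\beta)^s$, a matrix $A\succ0$ of condition number at most $\kappa$, an $s$-sparse $\bar w$ and a vector $w\neq\bar w$ with the following property. Every $\beta$-greedy run that deletes one coordinate per round has output $u$ satisfying*

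$$
\|u-\bar w\|_A\ge\tfrac13\lambda^s\|w-\bar w\|_A .
$$

*The same holds for a run of magnitude pruning with $s+1$ rounds.*

**Proof** The conformal map from Lemma 2 yields a block Toeplitz factor with growth rate $\lambda$. We then force the deletion order by splitting each irrelevant coordinate into many copies. This works because positivity of the Taylor coefficients prevents any coordinate from vanishing before its turn. See Appendix B.3. ∎

**Remark 7** *The instance is a chain reaction. Removing a block of small irrelevant entries moves the next relevant coefficient to zero, so it is deleted at almost no cost. The remaining coordinates compensate for it, and removing the next block then cancels a larger coefficient.*

## 4. Implications

Fix $\beta\ge1$. Let $\mathcal E_\beta(\kappa,\bar k,k,r)$ be the worst expansion ratio over all instances and all $\beta$-greedy runs with at most $r$ rounds. By Theorems 4 and 6,

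$$
\mathcal E_\beta(\kappa,\bar k,k,r)^{1/m}\to\lambda(\kappa)\qquad\text{as } m=\min\{r,\bar k\}\to\infty,
$$

uniformly in $k\ge\bar k$.

### 4.1. The range of near non-expansion

**Theorem 8 (Limiting expansion ratio)** *Consider a sequence of parameters with $m=\min\{r,\bar k\}\to\infty$, $\bar k/k\to0$ and $\log\kappa\cdot\log m\to\tau\in[0,\infty]$. Then*

$$
\mathcal E_\beta(\kappa,\bar k,k,r)\longrightarrow
\begin{cases}\sec\big(\tfrac{\tau}{2\pi}\big),&\tau<\pi^2,\\ \infty,&\tau\ge\pi^2.\end{cases}
$$

*The same holds for $\mathcal E_{\mathcal G}(\kappa,\bar k,k)$ with $m=\bar k$.*

**Proof** See Appendix C.1. ∎

**Remark 9** *In this regime, gradual MHT is nearly non-expansive exactly when $\kappa-1=o(1/\log\bar k)$. By (1), the one-shot operator is nearly non-expansive for every fixed $\kappa$.*

### 4.2. Pruning with a geometric schedule

**Corollary 10** *In Theorem 4, suppose that the run has $r$ rounds and that each round except the last deletes at least a fraction $\phi\in(0,1)$ of the surviving coordinates. If $k\ge C_\kappa^2\beta^2\kappa r\bar k$, then*

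$$
\|u-\bar w\|_A\le e(1+C_\kappa)\lambda\,(p/k)^{\nu}\,\|w-\bar w\|_A,\qquad \nu=\frac{\log\lambda}{\log(1/(1-\phi))}.
$$

**Proof** We have $k\le p(1-\phi)^{r-1}$, so $\lambda^r\le\lambda(p/k)^\nu$. Also $C_\kappa\rho\sqrt m\le1$. Apply (3). ∎

For $\kappa=4$ and $\phi=1/2$, the exponent $\nu$ is below $0.01$.

### 4.3. MSE analysis of backward regression

**Corollary 11** *Let $Y=X\bar w+\varepsilon\in\mathbb R^n$, where $\bar w$ is $\bar k$-sparse and $H=X^\top X/n$ has condition number at most $\kappa$. Let $\hat w$ be the backward regression estimate with $k$ variables. The supremum of $\|X(\hat w-\bar w)\|^2/\|\varepsilon\|^2$ over all such problems with $\varepsilon\ne0$ is $\lambda^{2\bar k+\mathcal O_\kappa(1+\bar k/\sqrt k)}$.*

**Proof** Let $w$ be the least squares estimate. Since $\|Y-X\theta\|^2=\|Y-Xw\|^2+n\|\theta-w\|_H^2$, we have $\hat w=\mathcal G_{H,k}(w)$. Moreover $n\|w-\bar w\|_H^2\le\|\varepsilon\|^2$. Every triple $(A,w,\bar w)$ occurs with equality, on taking $n=p$, $X=\sqrt n A^{1/2}$ and $Y=Xw$. The supremum is thus $\mathcal E_{\mathcal G}^2$, and (2) applies. ∎

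## 5. Conclusions

Gradual MHT has a dimension-free expansion bound, and its exact exponential rate is $\lambda(\kappa)$. The same rate holds for every greedy deletion rule that refits after each step.

Our statements concern worst-case perturbations. The upper bounds use the full condition number of $A$, and the hard instances have dimension exponential in the sparsity. We do not know whether the factor $e^{C_\kappa\rho\sqrt m}$ in (3) is needed when $k$ is comparable to $\bar k$, or whether the worst ratio has a closed form at finite $\bar k$.

## Appendix A. Preliminaries and Technical Lemmas

**Notation.** Unmarked norms are Euclidean or spectral. The restriction of $x$ to $S$ is $x_S$, padded with zeros when convenient. Put $\xi=\frac14\log\kappa$. Rescaling $A$ changes neither runs nor ratios, so we assume

$$
e^{-2\xi}I\preceq A\preceq e^{2\xi}I .
$$

Likewise, in Lemma 2 we assume $\|R^{\pm1}\|\le e^\xi$ and write $A=R^\top R$.

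We use four published facts. For the first three, see Nehari (1952, Chapter VI) and Olver et al. (2010, Chapters 19, 20 and 22).

**(F1)** We have $\lambda>1$, and the complete elliptic integrals $K,K'$ of modulus $1/\lambda$ satisfy $\pi K'/K=\log\kappa$. Also,

$$
\lambda=\frac{\sqrt\kappa}4\prod_{n\ge1}\Big(\frac{1+\kappa^{1-2n}}{1+\kappa^{-2n}}\Big)^4\ge\frac{\sqrt\kappa}4 .
$$

As $\kappa\downarrow1$, we have $K'\to\pi/2$ and $\lambda-1\sim8e^{-\pi^2/\log\kappa}$.

**(F2)** The function $F(x)=\int_0^x[(1-t^2)(1-t^2/\lambda^2)]^{-1/2}dt$ maps the upper half-plane conformally onto the rectangle $(-K,K)\times(0,K')$. It extends continuously to the boundary. It sends $[-1,1]$ to the bottom side, $\pm[1,\lambda]$ to the vertical sides, and the rest of the real axis into the open top side.

**(F3)** The function $g(\zeta)=\sin\big(\frac{\pi}{2K}F(\sqrt\lambda\,\zeta)\big)$ extends to an odd analytic function on $|\zeta|<\sqrt\lambda$ with real Taylor coefficients. It maps the closed unit disc bijectively onto the ellipse $\{\sin\varphi:|\operatorname{Im}\varphi|\le\xi\}$, and $g(\lambda^{-1/2})=1$.

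**(F4)** (Crouzeix and Palencia, 2017.) For every square matrix $N$ and polynomial $f$,

$$
\|f(N)\|\le(1+\sqrt2)\max\{|f(x^*Nx)|:x\text{ complex},\ \|x\|=1\}.
$$

Write $g(\zeta)=\zeta\,b(\zeta^2)$ with $b(z)=\sum_{n\ge0}b_nz^n$, and put $G(z)=z\,b(z)^2$.

**Lemma 12**

*(a) $G$ maps the closed unit disc bijectively onto $\Omega=\{\omega:|\omega|+|1-\omega|\le\cosh2\xi\}$, with $G(0)=0$ and $G(1/\lambda)=1$.*

*(b) There are functions $a,d,\alpha$, analytic near the closed unit disc and with real Taylor coefficients, such that $ad=1-G$, $a(z)=(1-\lambda z)\alpha(z)$, and $|a|=|d|$ on the unit circle.*

*(c) All $b_n$ are positive. There is $c=c(\kappa)\in(0,1)$ such that $b_0\ge c$ and the coefficients of $\alpha$ satisfy $\alpha_n\ge c^{n+1}$ for all $n\ge0$.*

**Proof** (a) We have $G(\zeta^2)=g(\zeta)^2$, and $g$ is odd and injective, so $G$ is injective. Its image is $\Omega$ by (F3) and the identity $|\sin\varphi|^2+|\cos\varphi|^2=\cosh(2\operatorname{Im}\varphi)$.

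(b) By (a), the only zero of $1-G$ in the closed disc is a simple zero at $1/\lambda$. We may therefore define

$$
\alpha(z)=\sqrt{\frac{1-G(z)}{(1-\lambda z)(\lambda-z)}},\qquad\alpha(0)=\lambda^{-1/2},
$$

and set $a=(1-\lambda z)\alpha$ and $d=(\lambda-z)\alpha$. On the unit circle, $|1-\lambda z|=|\lambda-z|$.

(c) By (F2), $g$ is bounded and analytic in the upper half-plane and continuous up to the real axis. Since $\operatorname{Im}\sin(x+iy)=\cos x\sinh y$, its boundary values are real on $[-\sqrt\lambda,\sqrt\lambda]$ and have positive imaginary part elsewhere. Schwarz reflection and Cauchy's formula give

$$
b_n=\frac1\pi\int_{|t|>\sqrt\lambda}\frac{\operatorname{Im}g(t+i0)}{t^{2n+2}}\,dt>0 .
$$

Jensen's inequality then gives $b_n\ge b_0(b_1/b_0)^n$. Differentiating the definition of $g$ yields

$$
g'(\zeta)^2=b_0^2\,\frac{1-g(\zeta)^2}{(1-\lambda\zeta^2)(1-\zeta^2/\lambda)}=b_0^2\lambda\,\alpha(\zeta^2)^2 .
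$$

Hence $\alpha_n=(2n+1)b_n/(b_0\sqrt\lambda)$. Take $c=\min\{b_0,\,b_1/b_0,\,\lambda^{-1/2}\}$. ∎

The next lemma is the block form of the classical bound on triangular truncation.

**Lemma 13** *Let $X$ be an $n\times n$ block matrix with square diagonal blocks. Let $\mathcal S(X)$ have blocks $\frac12\operatorname{sgn}(i-j)X_{ij}$. Then $\|\mathcal S(X)\|\le\pi^{-1}(2+\log n)\|X\|$.*

**Proof** Put $\omega_l=(2l-1)\pi/n$ for $1\le l\le n$. For $j\ge1$ we have $\cot(\omega/2)\sin j\omega=1+2\sum_{i=1}^{j-1}\cos i\omega+\cos j\omega$. Averaging over the $\omega_l$ gives

$$
\operatorname{sgn}(j)=\frac1n\sum_{l=1}^n\cot(\omega_l/2)\sin(j\omega_l),\qquad|j|<n .
$$

Multiplying each block $X_{ij}$ by $\sin((i-j)\omega)$ does not increase the norm, because the result is the difference of two unitary conjugates of $X$ divided by $2\sqrt{-1}$. Finally,

$$
\frac1{2n}\sum_l|\cot(\omega_l/2)|\le\frac2\pi\sum_{2l-1<n}\frac1{2l-1}\le\frac{2+\log n}\pi .\qquad∎
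$$

## Appendix B. Proofs of Main Results in Section 3

### B.1. Proof of Lemma 2

Partition the indices into the maximal intervals of $T$ and of its complement. There are at most $2m+1\le3m$ blocks, and $R$ is block lower triangular.

**Part (a).** Let $\Pi$ be the coordinate projection onto $T$, and put

$$
N=\big(R^{-1}(I-\Pi)R\big)_{T,T},\qquad\text{so that}\qquad I-N=(R^{-1})_{T,T}\,R_{T,T}.
$$

The matrix $N$ is block lower triangular with at most $m$ diagonal blocks, all zero. Hence $N^m=0$.

For a complex unit vector $v$ supported on $T$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
|v^*Nv|+|1-v^*Nv|&=|\langle(I-\Pi)Rv,(I-\Pi)R^{-\top}v\rangle|+|\langle\Pi Rv,\Pi R^{-\top}v\rangle|\\
&\le\|Rv\|\,\|R^{-\top}v\|\le\tfrac12v^*(A+A^{-1})v\le\cosh2\xi .
\end{aligned}
$$

Thus the numerical range of $N$ lies in $\Omega$. Let $\psi=G^{-1}$ on $\Omega$, and define

$$
f(\omega)=\frac{1-(\lambda\psi(\omega))^m}{1-\omega}.
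$$

Since $\psi(1)=1/\lambda$, the function $f$ is analytic inside $\Omega$ and continuous on $\Omega$. Since $\psi(0)=0$, we have $f(\omega)=(1-\omega)^{-1}+\mathcal O(\omega^m)$ near $0$. Therefore $f(N)=(I-N)^{-1}$.

On $\partial\Omega$ we have $|1-\omega|\ge(\cosh2\xi-1)/2=\sinh^2\xi$. So $|f|\le2\lambda^m/\sinh^2\xi$ on $\Omega$. Approximating $f$ uniformly by polynomials on the convex set $\Omega$ and applying (F4), we obtain

$$
\|(I-N)^{-1}\|\le2(1+\sqrt2)\lambda^m/\sinh^2\xi .
$$

Now $x_T=(I-N)^{-1}(R^{-1})_{T,T}(Rx)_T$, and so

$$
\|Rx\|\le e^{2\xi}\|(I-N)^{-1}\|\,\|(Rx)_T\|\le\frac{8(1+\sqrt2)}{(1-e^{-2\xi})^2}\lambda^m\|(Rx)_T\|\le C_\kappa\lambda^m\|(Rx)_T\|.
$$

**Part (b).** On invertible block lower triangular matrices, consider the differential equation

$$
\dot R_t=\big(\tfrac12X_t+\mathcal S(X_t)\big)R_t,\qquad X_t=R_t^{-\top}A^t(\log A)R_t^{-1},\qquad R_0=I .
$$

The matrix in parentheses is block lower triangular, and adding its transpose gives $X_t$. Hence $R_t^\top R_t=A^t$. The solution stays in a compact set of invertible matrices, so it exists on $[0,1]$.

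The matrix $A^{t/2}R_t^{-1}$ is orthogonal, which gives $\|X_t\|=\|\log A\|\le2\xi$. By Lemma 13, the direction of $R_tx$ moves on the unit sphere with speed at most

$$
2\xi\Big(\frac12+\frac{2+\log3m}\pi\Big)\le\Theta_m .
$$

The angle between $R_1x$ and $x$ is therefore at most $\Theta_m$. As $x$ is supported on $T$, this implies $\|(R_1x)_T\|\ge\cos\Theta_m\|R_1x\|$. Finally, $RR_1^{-1}$ is orthogonal and block lower triangular, hence block diagonal. So the same inequality holds for $R$. ∎

### B.2. Proof of Theorem 4

Let $\bar S=\operatorname{supp}(\bar w)$, and let $S_\star$ be the final set of the run. Put $T=\bar S\setminus S_\star$ and $J=S_\star\setminus\bar S$. If $T$ is empty, then $u-\bar w=\mathcal P_{S_\star}(w-\bar w)$ and both bounds hold.

Otherwise, split $T$ by round of deletion into nonempty sets $T_1,\dots,T_q$, in chronological order. Then $q\le m$. Since $|J|\ge k-\bar k+|T|$, we have $|T|/|J|\le\bar k/k$. The numbers $\rho_i=\beta\sqrt{\kappa|T_i|/|J|}$ therefore satisfy $\sum_i\rho_i^2\le\rho^2$.

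Number the coordinates in order of deletion, with $S_\star$ last. Within each round, put the members of $\bar S$ first. Each $T_i$ is then an interval. Write $A=R^\top R$ with $R$ lower triangular. For every final segment $S$ of the indices, $R$ maps the vectors supported on $S$ onto themselves, so

$$
R\,\mathcal P_Sx=(Rx)_S. \tag{5}
$$

Set

$$
y=Rw,\quad\delta=R(w-\bar w),\quad Z=\|\delta\|,\quad T_{\le i}=T_1\cup\dots\cup T_i,\quad v_i=\bar w_{T_{\le i}},\quad V_i=\|v_i\|_A,
$$

with $v_0=0$. For $0\le i<q$, let $\hat u_i$ be the iterate just before $T_{i+1}$ is deleted, and let $\hat u_q=u$. If $S$ is the surviving set for $\hat u_i$, then $\bar w-v_i$ is supported on $S$. So (5) gives

$$
R(\hat u_i-\bar w)=\delta_S-(Rv_i)_{S^c},\qquad\|\hat u_i-\bar w\|_A\le Z+V_i. \tag{6}
$$

The set $T_i$ is an initial segment of the surviving set for $\hat u_{i-1}$. Hence $y_{T_i}=R_{T_i,T_i}(\hat u_{i-1})_{T_i}$. Comparing the entries on $T_i$ with those on $J$ through the greedy condition, we get

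$$
\|y_{T_i}\|\le e^{\xi}\beta\sqrt{|T_i|/|J|}\;\|(\hat u_{i-1})_J\|=e^{-\xi}\rho_i\|(\hat u_{i-1}-\bar w)_J\|. \tag{7}
$$

Triangularity also gives

$$
(Rv_i)_{T_{\le i}}=(y-\delta)_{T_{\le i}}. \tag{8}
$$

**Proof of (3).** By (6) and (7), $\|y_{T_j}\|\le\rho_j(Z+V_{j-1})$. Let $M=R_{T_{\le i},T_{\le i}}$. By (8),

$$
v_i=-M^{-1}\delta_{T_{\le i}}+\sum_{j\le i}M^{-1}y_{T_j}.
$$

The $j$th summand is supported on $T_j\cup\dots\cup T_i$, a union of at most $i-j+1$ intervals. Applying Lemma 2(a) to each term yields

$$
V_i\le C_\kappa\lambda^iZ+C_\kappa\sum_{j\le i}\lambda^{i-j+1}\rho_j(Z+V_{j-1}).
$$

Thus $W_i=\lambda^{-i}(Z+V_i)$ satisfies $W_i\le(1+C_\kappa)Z+C_\kappa\sum_{j\le i}\rho_jW_{j-1}$. By induction,

$$
W_q\le(1+C_\kappa)Z\prod_{j\le q}(1+C_\kappa\rho_j)\le(1+C_\kappa)Z\,e^{C_\kappa\rho\sqrt m}.
$$

Together with (6), this proves (3).

**Proof of (4).** With $S$ as in (6),

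$$
\hat u_i-\bar w=\mathcal P_S(w-\bar w)+\mathcal P_Sv_i-v_i .
$$

The first term has Euclidean norm at most $e^\xi Z$, and the last vanishes on $J$. The middle term equals $A_{S,S}^{-1}A_{S,S^c}v_i$. Since $\|A_{S,S^c}\|\le\|A-(\cosh2\xi)I\|\le\sinh2\xi$, its norm is at most

$$
\tfrac{\kappa-1}2\|v_i\|\le\tfrac{\kappa-1}2\|v_q\|\le\tfrac{\kappa-1}2e^\xi V_q .
$$

Substituting in (7) and summing squares gives $\|y_T\|\le\rho\big(Z+\frac{\kappa-1}2V_q\big)$. By (8) and Lemma 2(b), $V_q\cos\Theta_m\le\|\delta_T\|+\|y_T\|$.

Put $\gamma=\cos\Theta_m-\rho(\kappa-1)/2\in(0,1]$. Then $V_q\le(\|\delta_T\|+\rho Z)/\gamma$. The sets $S_\star$ and $T$ are disjoint, so (6) gives

$$
\|u-\bar w\|_A^2\le\|\delta_{S_\star}\|^2+V_q^2\le(1+\rho)^2Z^2/\gamma^2 .\qquad∎
$$

### B.3. Proof of Theorem 6

We first build a small instance with a prescribed order of deletion. With the functions of Lemma 12, let

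$$
\Phi(z)=\begin{pmatrix}d&zb\\-b&a\end{pmatrix},\qquad\Phi(z)^{-1}=\begin{pmatrix}a&-zb\\b&d\end{pmatrix}.
$$

Here $\det\Phi=ad+G=1$. On the unit circle,

$$
|a|^2+|b|^2=|d|^2+|b|^2=|1-G|+|G|=\cosh2\xi. \tag{9}
$$

The singular values of $\Phi$ on the circle are therefore $e^{\pm\xi}$.

Let $\Phi$ act by multiplication on pairs of power series. Label the $n$th coefficient of the first series $f_n$ and that of the second $t_n$. In the order $f_0,t_0,f_1,t_1,\dots$, both $\Phi$ and $\Phi^{-1}$ act as lower triangular operators of norm at most $e^\xi$ on $\ell_2$.

Let $R^0$ be the leading section of $\Phi$ on the $2s+1$ indices $f_0,t_0,\dots,t_{s-1},f_s$. Its inverse is the corresponding section of $\Phi^{-1}$. Thus $A^0=(R^0)^\top R^0$ has spectrum in $[e^{-2\xi},e^{2\xi}]$. The target will be supported on the indices $t_n$.

Define $y$ by $y_{f_n}=\lambda^n$ and $y_{t_n}=0$, and put $w^0=(R^0)^{-1}y$. For $0\le n\le s$, let $x^{(n)}$ be the $A^0$-projection of $w^0$ onto the indices from $f_n$ onward. Thus $x^{(0)}=w^0$, and we set $x^{(s+1)}=0$. By (5), $x^{(n)}$ is the truncation of $\Phi^{-1}\big(\lambda^nz^n/(1-\lambda z),\,0\big)^\top$. So for $j\ge n$,

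$$
x^{(n)}_{f_j}=\lambda^n\alpha_{j-n}\ge\lambda^nc^{\,j-n+1},\qquad
x^{(n)}_{t_j}=\lambda^j\sum_{i=0}^{j-n}b_i\lambda^{-i}\ge\lambda^nc. \tag{10}
$$

Because $y_{t_n}=0$, the vector $x^{(n+1)}$ is also the projection onto the indices from $t_n$ onward.

Let $\Delta$ be the $A^0$-distance from $w^0$ to the vectors supported on $\{t_0,\dots,t_{s-1}\}$. Since $w^0_{f_0}=\alpha_0$, we have $\Delta\ge e^{-\xi}c$. Define $\Gamma_s=\|y\|/\Delta\ge1$.

**Lemma 14** *We have $\Gamma_s^2\ge\lambda^{2s}/7.25$. There is a vector $v$ supported on $\{t_0,\dots,t_{s-1}\}$ with $\|v\|_{A^0}=\Gamma_s\|w^0-v\|_{A^0}$.*

**Proof** The part of $w^0$ on the indices $f_n$ is a truncation of $(\alpha,0)^\top$. By triangularity, Parseval's identity and (9), with normalized measure on the circle,

$$
\Delta^2\le\int(|d|^2+|b|^2)\frac{|a|^2}{|1-\lambda z|^2}\le\frac{\cosh^22\xi}{\lambda^2-1}.
$$

As $\|y\|^2=(\lambda^{2s+2}-1)/(\lambda^2-1)$, we get $\Gamma_s^2\cosh^22\xi\ge\lambda^{2s+2}-1$. By (F1), $\cosh2\xi\le(\sqrt\kappa+1)/2\le2.5\lambda$. Adding the inequality $\Gamma_s^2\lambda^2\ge1$ proves the first claim.

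Let $v'$ be the $A^0$-projection of $w^0$ onto the indices $t_n$. It is nonzero, because $\langle w^0,e_{t_{s-1}}\rangle_{A^0}=\lambda^sb_0>0$. Take $v=v'\|y\|^2/\|v'\|_{A^0}^2$. Then

$$
\|w^0-v\|_{A^0}^2=\|v\|_{A^0}^2-\|y\|^2=\|v\|_{A^0}^2\,\Delta^2/\|y\|^2 .\qquad∎
$$

It remains to make a greedy run follow the prescribed order.

**Lemma 15** *For every $\eta>0$, there is an instance with condition number at most $\kappa$ and an $s$-sparse target on which the runs described in Theorem 6 have squared expansion ratio at least $\Gamma_s^2/(1+\eta)$. Its dimension is at most $k\,C(\kappa,\beta,\eta)^s$.*

**Proof**

*Step 1: the instance.* Replace each index $f_n$ by a block $B_n$ of $LQ^{2(s-n)}$ coordinates, where the integers $L$ and $Q$ are chosen below. Keep the indices $t_n$, and add a block $B_*$ of $k$ coordinates. Put $\ell_n=|B_n|^{-1/2}$. Define an isometry $U$ by $Ue_{f_n}=\ell_n\mathbf 1_{B_n}$ and $Ue_{t_n}=e_{t_n}$, and set

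$$
A=I+U(A^0-I)U^\top,\qquad w=Uw^0+w_*,\qquad\bar w=Uv .
$$

Here $v$ is from Lemma 14, and $w_*$ is supported on $B_*$. The spectrum of $A$ lies in $[e^{-2\xi},e^{2\xi}]$.

Let $D_n=B_n\cup\{t_n\}$ for $n<s$, and $D_s=B_s$. Put $E_n=D_n\cup\dots\cup D_s\cup B_*$, with $E_{s+1}=B_*$. Since $AU=UA^0$, the normal equations give

$$
\bar u^{(n)}:=\mathcal P_{E_n}w=Ux^{(n)}+w_* .
$$

*Step 2: intermediate iterates.* Let $E_{n+1}\subseteq S\subseteq E_n$, $u=\mathcal P_Sw$ and $x=U^\top u$. The normal equations read

$$
u_i=w_i-\big[U(A^0-I)U^\top(u-w)\big]_i,\qquad i\in S. \tag{11}
$$

So $u=w_*$ on $B_*$, and $u$ is constant on each $S\cap B_j$. For $j>n$ this constant is $\ell_jx_{f_j}$. Also $u_{t_j}=x_{t_j}$.

On $B_n$ we have $w_i=\ell_n\alpha_n$, and the sequence $(\alpha_n)$ is bounded. Moreover,

$$
\|u-w\|\le e^\xi\|\bar u^{(n+1)}-w\|_A\le e^\xi\lambda^{n+1}/\sqrt{\lambda^2-1}.
$$

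Hence (11) gives a constant $C_1\ge1$, depending only on $\kappa$, such that

$$
|u_i|\le h_n:=C_1\lambda^n\ell_n\qquad(i\in S\cap B_n). \tag{12}
$$

Now suppose that $n<s$ and $t_n\in S$. Then $x$ vanishes before $f_n$, and $A^0(x-w^0)=U^\top A(u-w)$ vanishes after $f_n$. These conditions define an affine line, which contains the distinct points $x^{(n)}$ and $x^{(n+1)}$. Hence $x=\sigma x^{(n)}+(1-\sigma)x^{(n+1)}$ for some $\sigma$. As the projections are nested,

$$
\|u-\bar u^{(n+1)}\|_A^2=\langle w,u-\bar u^{(n+1)}\rangle_A=\langle w^0,x-x^{(n+1)}\rangle_{A^0}=\sigma\lambda^{2n}. \tag{13}
$$

The left side equals $\lambda^{2n}$ at $S=E_n$ and cannot increase as $S$ shrinks toward $E_{n+1}$. So $\sigma\in[0,1]$. Note that $u_{t_n}=\sigma\lambda^nb_0$. If $S\cap B_n$ is empty, then $x_{f_n}=0$ and hence $\sigma=0$.

*Step 3: parameters.* Take $Q=\lceil4\beta C_1/c^2\rceil$ and $w_*=2\beta h_s\mathbf 1_{B_*}$. Choose $L$ so that $\ell_s=L^{-1/2}$ satisfies

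$$
\ell_s\le\frac{c^{2s+3}}{4\sqrt\kappa\,\beta C_1},\qquad\|w_*\|^2=4\beta^2C_1^2k\lambda^{2s}\ell_s^2\le\eta e^{-2\xi}c^2. \tag{14}
$$

This is possible with total dimension at most $k\,C(\kappa,\beta,\eta)^s$.

*Step 4: the order is forced.* Consider a $\beta$-greedy run with single deletions that has reached a set $S$ with $E_{n+1}\subsetneq S\subseteq E_n$, after passing through $E_n$. We claim that

$$
x_{f_j}\ge\tfrac12\lambda^nc^{\,j-n+1},\qquad x_{t_j}\ge\tfrac12\lambda^nc\qquad(j>n). \tag{15}
$$

There is nothing to prove if $n=s$. If $t_n\in S$, the claim follows from (10) and $\sigma\in[0,1]$.

Otherwise, consider the iterate just before $t_n$ was deleted. Part of $B_n$ was still present then, since part of it is present now. The greedy condition and (12) give $\sigma\lambda^nb_0\le\beta h_n$ at that moment, so $\sigma\le\beta C_1\ell_s/c$. The $A$-distance to $\bar u^{(n+1)}$ has not increased since. By (13) and (14), the current $x$ satisfies

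$$
\|x-x^{(n+1)}\|\le e^\xi\lambda^n\sqrt{\beta C_1\ell_s/c}\le\tfrac12\lambda^nc^{s+1}.
$$

Together with (10) for $x^{(n+1)}$, this proves (15).

By (15), the entries of $u$ on $B_j$, for $j>n$, are at least $\frac12\lambda^n\ell_nc\,(Qc)^{j-n}\ge2\beta h_n$. By (14) and (15), the entries at $t_j$, for $j>n$, are also at least $2\beta h_n$. So are those on $B_*$, since $h_s\ge h_n$.

On the other hand, $S\cap D_n$ contains an entry of magnitude at most $h_n$. This is an entry of $B_n$ if one remains, and $u_{t_n}=0$ otherwise. The next deletion must therefore come from $D_n$. By induction, the run deletes $D_0,\dots,D_s$ in turn and outputs $w_*$.

*Step 5: the run with $s+1$ rounds.* Delete $B_0$, and then $\{t_{n-1}\}\cup B_n$ for $n=1,\dots,s$. The iterate before the round containing $B_n$ is $\bar u^{(n)}$, by the observation following (10). Its entry at $t_{n-1}$ is zero, and its entries on $B_n$ have magnitude at most $h_n$. All retained entries are at least $2\beta h_n$, by (10) and the estimates of Step 4. So this is a run of magnitude pruning, and it also outputs $w_*$.

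*Step 6: the ratio.* By (14), $\|w_*\|^2\le\eta\Delta^2\le\eta\|w^0-v\|_{A^0}^2$. Consequently,

$$
\frac{\|w_*-\bar w\|_A^2}{\|w-\bar w\|_A^2}=\frac{\|v\|_{A^0}^2+\|w_*\|^2}{\|w^0-v\|_{A^0}^2+\|w_*\|^2}\ge\frac{\Gamma_s^2}{1+\eta}.\qquad∎
$$

Theorem 6 follows from Lemmas 14 and 15 with $\eta=1/5$, since $7.25\cdot1.2<9$. ∎

## Appendix C. Proofs of Main Results in Section 4

### C.1. Proof of Theorem 8

Suppose first that $\tau<\pi^2$, and put $\vartheta=\tau/(2\pi)$. Then $\kappa\to1$, $\rho\to0$ and $\Theta_m\to\vartheta$. Bound (4) shows that the upper limit of the worst ratio is at most $\sec\vartheta$. This also covers gradual MHT, which is eventually $2$-greedy.

For the lower limit, take $s=m-1$. By Lemma 15 with $\eta\downarrow0$, both $\mathcal E_\beta$ and $\mathcal E_{\mathcal G}$ are at least $\Gamma_s$. Since $\Gamma_s\ge1$, we may assume $\tau>0$. By (F1),

$$
\lambda-1=s^{-\pi^2/\tau+o(1)}=o(1/s).
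$$

So $\lambda^s\to1$, and the vector $y$ of Appendix B.3 satisfies $\|y\|^2\sim s$.

Let $x=1-(\log s)^2/s$. Comparing integrands gives $\operatorname{artanh}(x/\lambda)\le F(x)\le\operatorname{artanh}x$, and hence $F(x)\sim\frac12\log s$. By (F1), $\pi/(2K)=\log\kappa/(2K')\sim(\log\kappa)/\pi$. Therefore

$$
g(x/\sqrt\lambda)=\sin\Big(\frac{\pi F(x)}{2K}\Big)\to\sin\vartheta .
$$

Using $b_i>0$, $g(\lambda^{-1/2})=1$ and (10), we have for every $n<s$

$$
g(x/\sqrt\lambda)=\sum_{i\ge0}b_i\lambda^{-i-1/2}x^{2i+1}\le\sum_{i\le n}b_i\lambda^{-i}+x^{2n}\le w^0_{t_n}+x^{2n}.
$$

If $n\ge s/\log s$, then $x^{2n}\le s^{-2}$. It follows that $\sum_{n<s}(w^0_{t_n})^2\ge(\sin^2\vartheta-o(1))\,s$. Since $\|w^0\|^2\le e^{2\xi}\|y\|^2$ and $\xi\to0$,

$$
\Delta^2\le e^{2\xi}\sum_{n\le s}(w^0_{f_n})^2\le e^{2\xi}\Big(e^{2\xi}\|y\|^2-\sum_{n<s}(w^0_{t_n})^2\Big)\le(\cos^2\vartheta+o(1))\,s .
$$

Thus $\liminf\Gamma_s\ge\sec\vartheta$, which settles the case $\tau<\pi^2$.

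If $\tau\ge\pi^2$, fix $\tau'\in(0,\pi^2)$ and put $\kappa'=\exp(\tau'/\log m)$. Eventually $\kappa'\le\kappa$. The worst ratio is nondecreasing in $\kappa$, so its lower limit is at least $\sec(\tau'/(2\pi))$. Letting $\tau'\uparrow\pi^2$ completes the proof. ∎
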